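\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}\newcommand{\bE}{\bm{E}}\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}\newcommand{\bI}{\bm{I}}\newcommand{\bK}{\bm{K}}
\newcommand{\bN}{\bm{N}}\newcommand{\bO}{\bm{O}}\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}\newcommand{\bU}{\bm{U}}\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}\newcommand{\bY}{\bm{Y}}\newcommand{\bZ}{\bm{Z}}
\newcommand{\ba}{\bm{a}}\newcommand{\bb}{\bm{b}}\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}\newcommand{\bw}{\bm{w}}\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bXi}{\bm{\Xi}}\newcommand{\bPi}{\bm{\Pi}}\newcommand{\bTh}{\bm{\Theta}}
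\newcommand{\PP}{\bm{P}^{\perp}}\newcommand{\QQ}{\bm{Q}^{\perp}}
\newcommand{\mL}{\mathcal{L}}\newcommand{\mI}{\mathcal{I}}\newcommand{\E}{\mathbb{E}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\nuc}[1]{\|#1\|_{*}}
\newcommand{\IL}{It\^oLoRA}
\allowdisplaybreaks

\title{It\^oLoRA: Removing the Projection Error of Low-Rank Adaptation with the Least Possible Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizers for low-rank adaptation (LoRA) such as LoRA-Pro and ODELoRA imitate full fine-tuning by projecting its gradient onto the tangent space of the rank-$r$ matrices. The normal component $\bN$ is lost, and no ordinary differential equation for the factors can recover it. We show that a stochastic one can. Adding correlated noise to the ODELoRA field gives a diffusion on the balanced manifold, which we call \IL, whose drift is exactly that of full fine-tuning. We prove that the least noise rate making this possible is $2\sigma_r\nuc{\bN}$, where $\sigma_r$ is the $r$-th singular value of the adapter. We construct a process attaining this rate from the zero adapter, with no non-degeneracy assumption. Our main theorem shows that this locally optimal noise is also nearly optimal along the whole trajectory. For a smooth analytic loss, an adapter of rank $k$ times a polylogarithmic factor follows full fine-tuning as accurately as the best unbiased rank-$k$ approximation chosen in hindsight, up to a constant and the instability of full fine-tuning itself. The only state is the adapter, and neither the rank nor the step size depends explicitly on the width. In contrast, at every rank there is a convex quadratic loss on which ODELoRA misses full fine-tuning by a constant, although the full update is arbitrarily close to rank two.
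\end{abstract}

\section{Introduction}
Low-rank adaptation (LoRA)~\cite{hu} fine-tunes a pre-trained matrix by training an additive correction $\bB\bA$ of small rank. It is motivated by the belief that the update made by full fine-tuning is itself close to low rank. That belief says that a good adapter exists. It does not say that training the factors will find one, and LoRA and full fine-tuning are observed to reach different solutions~\cite{shuttleworth}.

Many optimizers try to close this gap, by unequal step sizes~\cite{hayou}, by spectral initialization~\cite{loraga}, or by preconditioning~\cite{zhang,takeda}. LoRA-Pro~\cite{lorapro} chooses the factor update whose first-order effect is nearest to the full gradient step. Gao and Tan~\cite{gao} developed this idea into a flow on the balanced manifold, ODELoRA, and integrate it by Runge--Kutta methods. Their flow differs from full fine-tuning by the part of the gradient that is orthogonal to both factors. They regard this term as an unavoidable effect of the factorization. Their general convergence theorems assume that it stays dominated and that the factors keep full rank.

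The same obstacle is familiar in numerical analysis, where the projected flow is called dynamical low-rank approximation~\cite{koch}. Its robust error bounds, and those of related randomized integrators, assume that the true dynamics leave the low-rank manifold slowly~\cite{klw,lam}. Without that assumption the projected flow can fail~\cite{kv}; see~\cite{xu} for a recent discussion in the context of training. Rank-adaptive integrators with prescribed truncation tolerances avoid the projection~\cite{bds,dsz}. They do not answer the question behind~\cite{gao}: can a dynamics whose entire state is one balanced adapter of fixed rank follow full fine-tuning?

In this paper, we show that it can. The missing gradient is supplied by the product $\Delta\bB\,\Delta\bA$ of the two factor increments, which LoRA-Pro neglects and which disappears in the ODE limit. For Brownian increments this product survives as an It\^o correction. Our contributions are as follows.
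\begin{enumerate}[label=(\arabic*)]
\item We determine the exact price of removing the projection error. A continuous rank-$r$ process with the drift of full fine-tuning has noise rate at least $2\sigma_r\nuc{\bN}$. Adding an explicit noise to ODELoRA attains this bound and preserves balance (Theorem~\ref{thm1}).
\item We give a solver without matrix inverses and use it to construct such a process from the zero adapter. For quadratic losses its mean equals full fine-tuning at every rank (Theorem~\ref{thm2}).
\item We prove that the process adapts to the singular values of the full update (Theorem~\ref{thm3}, the main result). For analytic losses it competes with the best unbiased approximation in hindsight, at a polylogarithmic cost in rank. Under summable power-law decay it attains the Eckart--Young rate up to logarithms.
\item We show that ODELoRA has no such guarantee at any rank (Theorem~\ref{thm4}).
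\end{enumerate}

Section~\ref{sec2} collects preliminaries and Section~\ref{sec3} derives the method. Section~\ref{sec4} states the guarantees and Section~\ref{sec5} discusses their limits. The theorems are proved in the appendices.

\section{Preliminaries}\label{sec2}
\subsection{Notation}
Bold letters denote vectors and matrices. We write $\|\cdot\|$, $\fro{\cdot}$ and $\nuc{\cdot}$ for the spectral, Frobenius and nuclear norms. The singular values of $\bX$ are $\sigma_1(\bX)\ge\sigma_2(\bX)\ge\cdots$, with $\sigma_0=\infty$. Its pseudoinverse is $\bX^{+}$, a best rank-$k$ approximation is $[\bX]_k$, and
\[
\tau_k(\bX)=\sum_{j>k}\sigma_j(\bX)
\]
is its nuclear distance to the matrices of rank at most $k$. When $\bX$ is clear from the context, $\PP$ and $\QQ$ project onto the orthogonal complements of its column and row spaces.

\subsection{Low-Rank Adaptation and ODELoRA}
Fix a loss $\mL$, a pre-trained matrix $\bW_{\rm pt}\in\mathbb{R}^{m\times n}$, a rank $1\le r<\min\{m,n\}$ and a horizon $T$. Put $\bG(\bX)=-\nabla\mL(\bW_{\rm pt}+\bX)$. The update $\bD(t)$ made by full fine-tuning solves
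\begin{equation}\label{full}
\bD'=\bG(\bD),\qquad \bD(0)=\bm 0 .
\end{equation}
An adapter is a product $\bX=\bB\bA$ with $\bB\in\mathbb{R}^{m\times r}$ and $\bA\in\mathbb{R}^{r\times n}$. It is \emph{balanced} if $\bB^\top\bB=\bA\bA^\top$. Several layers can be treated as the diagonal blocks of one matrix, in which case each layer receives an adapter of rank at most $r$.

The \emph{normal component} of the gradient is $\bN(\bX)=\PP\bG(\bX)\QQ$. The ODELoRA field $(F_{\bA},F_{\bB})$ of~\cite{gao} is defined for factors of rank $r$. We use only the following two of its properties:
\begin{equation}\label{ode}
F_{\bB}\bA+\bB F_{\bA}=\bG-\bN,\qquad
F_{\bA}\bA^\top+\bA F_{\bA}^\top=F_{\bB}^\top\bB+\bB^\top F_{\bB}.
\end{equation}
Thus ODELoRA preserves balance, and its product solves $\bX'=\bG(\bX)-\bN(\bX)$.

\subsection{Unbiased Low-Rank Approximation}
Our benchmark is a random low-rank matrix with the correct mean, chosen with full knowledge of the target. Benzing et al.~\cite{benzing} found its least variance exactly. The following weaker form of their lower bound is enough here.

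\begin{lemma}\label{lem1}
If a random matrix $\bZ$ has rank at most $k$ and mean $\bD$, then $\E\fro{\bZ-\bD}^2\ge\tau_k(\bD)^2/(4k)$.
\end{lemma}
\begin{proof}
Write $\bD=\sum_j\sigma_j\bu_j\bv_j^\top$. Let $\theta=\tau_k(\bD)/(2k)$, $h_j=\max\{\sigma_j,\theta\}$ and $\bH=\sum_jh_j\bu_j\bv_j^\top$. Von Neumann's trace inequality gives $\fro{\bZ}^2\ge2\langle\bH,\bZ\rangle-\sum_{j\le k}h_j^2$. Hence
\[
\E\fro{\bZ}^2-\fro{\bD}^2\ge\sum_{j>k}\sigma_j(2h_j-\sigma_j)-\sum_{j\le k}(h_j-\sigma_j)^2\ge\theta\tau_k(\bD)-k\theta^2.\qedhere
\]
\end{proof}

\section{The Proposed Method}\label{sec3}
\subsection{Motivation}
For differentiable factors, $\PP(\bB\bA)'\QQ=\bm0$, so no choice of vector field produces $\bN$. For diffusions, however,
\[
d(\bB\bA)=d\bB\,\bA+\bB\,d\bA+d\bB\,d\bA,
\]
and the last term can be normal. Let $\bN=\sum_in_i\ba_i\bb_i^\top$ be a singular value decomposition with $n_i>0$. Let $\bw$ be a unit eigenvector of $\bB^\top\bB$ for its smallest eigenvalue. With independent Brownian motions $\beta_i$, consider
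\begin{equation}\label{sde}
d\bA=F_{\bA}\,dt+\sum_i\sqrt{n_i}\,\bw\bb_i^\top d\beta_i,\qquad
d\bB=F_{\bB}\,dt+\sum_i\sqrt{n_i}\,\ba_i\bw^\top d\beta_i .
\end{equation}
Both factors see the same Brownian motions, so $d\bB\,d\bA=\bN\,dt$. The next theorem shows that no smaller noise has this effect. Define
\[
\nu(\bX)=2\,\sigma_r(\bX)\,\nuc{\bN(\bX)} .
\]

\begin{theorem}\label{thm1}
Let $\bG$ be continuous.
\begin{enumerate}[label=(\alph*)]
\item Let $\bX(t)$ be a continuous process of rank at most $r$. Suppose that $\bX(t)-\int_0^t\bG(\bX(s))\,ds$ is a local martingale whose covariation has a density $\bC(t)$ in time. Then, almost surely, $\operatorname{tr}\bC(t)\ge\nu(\bX(t))$ for almost every $t$.
\item At almost every time when equality holds and $\sigma_{r-1}(\bX)>\sigma_r(\bX)>0$, the covariance $\bC(t)$ is the one that \eqref{sde} induces on $\bB\bA$.
\item While its factors have rank $r$, a solution of \eqref{sde} that starts balanced stays balanced. Its product $\bX=\bB\bA$ has drift $\bG(\bX)$ and noise rate $\operatorname{tr}\bC=\nu(\bX)$.
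\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appA}. ODELoRA minimizes the error in the drift among motions with no noise. Equation \eqref{sde} minimizes the noise among motions with no error in the drift. A small $\sigma_r$ makes the ODE stiff, but it makes this correction cheap.

\subsection{\IL\ and its Numerical Solver}
The coefficients of \eqref{sde} are singular at the zero adapter, where training begins. We therefore construct the process through a scheme that is defined everywhere. Let $T/h$ be an integer, $t_i=ih$ and $\bX_0=\bm0$. Given $\bX_i$, compute a singular value decomposition
\[
\bX_i+h\bG(\bX_i)=\sum_j\sigma_j\bu_j\bv_j^\top,
\]
draw fresh independent uniform signs $\omega_j$, and set $\bX_{i+1}=\bB_{i+1}\bA_{i+1}$, where
\begin{equation}\label{solver}
\begin{split}
\bB_{i+1}&=\Big[\sqrt{\sigma_1}\,\bu_1,\ \dots,\ \sqrt{\sigma_{r-1}}\,\bu_{r-1},\ \sum_{j\ge r}\omega_j\sqrt{\sigma_j}\,\bu_j\Big],\\
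\bA_{i+1}^\top&=\Big[\sqrt{\sigma_1}\,\bv_1,\ \dots,\ \sqrt{\sigma_{r-1}}\,\bv_{r-1},\ \sum_{j\ge r}\omega_j\sqrt{\sigma_j}\,\bv_j\Big].
\end{split}
\end{equation}
Every iterate is exactly balanced. An \emph{\IL\ process} is any limit in law of the linearly interpolated iterates along a sequence $h\to0$.

Only the two factors are kept between steps. If the gradient is a sum of $N$ outer products, one step can be computed from thin QR factorizations in $\mathcal{O}((m+n)(r+N)^2)$ operations.

\subsection{Relations to Other Algorithms}
Deleting the noise from \eqref{sde} gives ODELoRA. The random signs in \eqref{solver} are the rank-one reduction of Ollivier, Tallec and Charpiat~\cite{ollivier}. Keeping the leading singular triplets and mixing the others is due to Benzing et al.~\cite{benzing}, and Gural et al.~\cite{gural} used that rounding to accumulate weight gradients. We claim no novelty for the rounding. Our subject is the dynamics obtained by applying it indefinitely often, and the error that accumulates.

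In many-body physics, noise has been used to make a product-state ansatz exact on average~\cite{carusotto}, and that noise has been optimized~\cite{lacroix}. These are analogues of the case $r=1$. The noise in EulerLoRA~\cite{euler} serves a different purpose: it is centered on the ordinary LoRA map and is used for calibration.

\section{Theoretical Analysis}\label{sec4}
\subsection{Existence and Unbiasedness}
\begin{assumption}\label{ass}
There are constants $M,\ell\ge0$ such that, for all $\bX$ and $\bY$,
\[
\nuc{\bG(\bX)-\bG(\bY)}\le M\fro{\bX-\bY},\qquad
\langle\bG(\bX)-\bG(\bY),\bX-\bY\rangle\le\ell\fro{\bX-\bY}^2 .
\]
\end{assumption}

Every loss with a Lipschitz gradient satisfies this for some $M$. One can always take $\ell\le M$, and $\ell=0$ for a convex loss. The factor $e^{\ell t}$ bounds the growth of perturbations in full fine-tuning itself. The nuclear norm suits networks, whose gradients are averages of outer products of a backward signal and an activation. If those vectors are bounded and Lipschitz uniformly in the width, then $M$ is independent of the width. We also put
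\[
L=\min\Big\{\sup_{\bX}\nuc{\bG(\bX)},\ e^{MT}\nuc{\bG(\bm0)}\Big\}.
\]

\begin{theorem}\label{thm2}
Under Assumption~\ref{ass}, an \IL\ process exists on $[0,T]$, and every such process has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It is continuous, has rank at most $r$, and satisfies $\nuc{\bX(t)}\le Lt$.
\item $\bX(t)-\int_0^t\bG(\bX(s))\,ds$ is a martingale with total quadratic variation $\int_0^t\nu(\bX(s))\,ds$.
\item $\E\fro{\bX(t)-\bD(t)}^2\le e^{2\ell t}L^2t^2/r$.
\item If $\mL$ is quadratic, then $\E\bX(t)=\bD(t)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appB}. By Theorem~\ref{thm1}, the process has the drift and covariance induced by \eqref{sde} wherever $\sigma_{r-1}>\sigma_r>0$. Part (d) implies that averages of independent runs converge to full fine-tuning on a quadratic loss, even at rank one.

The rate in (c) is the usual rate of Maurey's sampling argument~\cite{pisier}, and simpler randomized schemes also achieve it. It does not improve when the full update is nearly low rank. That is the case for which LoRA is intended, and we turn to it now.

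\subsection{Tracking Full Fine-Tuning at Nearly Optimal Rank}
\begin{theorem}\label{thm3}
Suppose that Assumption~\ref{ass} holds. Let $k,q\ge1$ be integers and let $0<\varepsilon\le LT$. Assume that
\begin{enumerate}[label=(\roman*)]
\item $\tau_k(\bD(t))\le\sqrt k\,\varepsilon$ for all $t\in[0,T]$;
\item $\int_0^T\nuc{\bD'-\bPi'}\,dt\le\sqrt k\,\varepsilon$ for some matrix polynomial $\bPi$ of degree at most $q$.
\end{enumerate}
Put $\lambda=\log(2qrLT/\varepsilon)$. Then every \IL\ process satisfies
\[
\fro{\bX(t)-\bD(t)}\le\varepsilon e^{\ell t}\qquad\text{for all }t\in[0,T]
\]
with probability at least
\[
1-2\exp\bigg(-\frac{c\sqrt r}{(1+\ell T)\,(\lambda^2q\sqrt k+\lambda MT)}\bigg),
\]
where $c>0$ is an absolute constant. The same holds for the iterates \eqref{solver} at the times $t_i$, whenever $h\le\varepsilon^2/(\sqrt r\,L^2T)$.
\end{theorem}

Both hypotheses concern full fine-tuning alone, and $\bPi$ may have any rank. There is no spectral gap, no lower bound on a singular value, and no condition on the normal component. The method is not given $k$, $q$, $M$ or $\ell$.

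The proof is in Appendix~\ref{appC}. While the adapter is within $\varepsilon$ of $\bD$, its $r$-th singular value is $\mathcal{O}(\varepsilon/\sqrt r)$. The difficulty is to bound $\int\nuc{\bN}\,dt$, since $\bN$ can be as large as the whole gradient and depends on the past noise. We approximate $\bD$ by a low-rank polynomial $\bY$ and regard the adapter as $\bY(t)+\bE$. For fixed $\bE$ and a small $\theta>0$, the normal component of $\bY'(t)$ can be large only when $t$ is near a complex zero of
\[
z\mapsto\det\big(\theta^2\bI+(\bY(z)+\bE)^\top(\bY(z)+\bE)\big).
\]
There are few such zeros, but the noise moves them. We construct a smoothed count of the zeros already passed. It is a truncated Hilbert transform of the log-determinant, so its Hessian in $\bE$ is controlled, and the noise cannot undo its growth.

Hypothesis (ii) is mild when $\mL$ is real analytic, as it is for networks with analytic activations and an analytic output loss. Then $\bD'$ extends holomorphically to a Bernstein ellipse of $[0,T]$ with some parameter $\varrho>1$, on which $\nuc{\bD'}\le K$ for some $K$. Its Chebyshev truncation of degree $q-1$ has error at most $2K\varrho^{1-q}/(\varrho-1)$~\cite[Theorem~8.2]{trefethen}. So $q=\mathcal{O}(\log(1/\varepsilon))$ suffices.

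\begin{corollary}\label{cor}
Suppose that Assumption~\ref{ass} holds and $\mL$ is real analytic. There is a constant $C$, depending only on $M,\ell,L,T,\varrho,K$, with the following property. If $k\ge1$, $\delta\in(0,1/2]$ and $r\ge Ck\log^8(r/\delta)$, then
\[
\E\sup_{t\le T}e^{-2\ell t}\fro{\bX(t)-\bD(t)}^2
\le\max_{t\le T}\frac{\tau_k(\bD(t))^2}{k}+5(\delta LT)^2
\le4\mathcal V_k+5(\delta LT)^2,
\]
where $\mathcal V_k=\sup_{t\le T}\inf\{\E\fro{\bZ-\bD(t)}^2:\operatorname{rank}\bZ\le k,\ \E\bZ=\bD(t)\}$.
\end{corollary}
\begin{proof}
We may assume $L>0$. Apply Theorem~\ref{thm3} with $\varepsilon=\max\{\delta LT,\max_t\tau_k(\bD(t))/\sqrt k\}\le LT$ and $q=\mathcal{O}(\log(1/\delta))$. Then $\lambda=\mathcal{O}(\log(r/\delta))$, and for large $C$ the failure probability is at most $\delta^2$. The error never exceeds $2LT$. This gives the first inequality, and Lemma~\ref{lem1} gives the second.
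\end{proof}

For example, suppose that $\sigma_j(\bD(t))=\mathcal{O}(j^{-\alpha})$ uniformly in $t$, with $\alpha>1$. Taking $\delta=r^{-\alpha}$ gives a root mean square error of
\[
\mathcal{O}\big((r/\log^8r)^{1/2-\alpha}\big).
\]
When $\sigma_j\asymp j^{-\alpha}$, every matrix of rank $r$ has error $\Omega(r^{1/2-\alpha})$ for $r\le\min\{m,n\}/2$. So no adapter, biased or not, does better by more than logarithms.

The width enters these bounds only through the regularity constants. The layer output on every unit input differs from that of full fine-tuning by at most $\fro{\bX-\bD}$. The adapter therefore inherits the feature learning of full fine-tuning, with a step size that does not shrink as the width grows when those constants stay bounded.

\subsection{Comparison with ODELoRA}
ODELoRA is undefined at the standard initialization $\bB_0=\bm0$. Following~\cite{gao}, we leave that point by one Euler step of size $h$ with a regularized inverse. This step produces $\bX=h\bG(\bm0)\bA_0^{+}\bA_0$, from which we run the flow exactly.

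\begin{theorem}\label{thm4}
Let $2\le r<\min\{m,n\}$, $0<\gamma\le1/r$, $T=1$, and
\[
\mL(\bW_{\rm pt}+\bX)=\tfrac12(X_{11}-X_{22})^2-X_{11}-\gamma\sum_{j=3}^{r+1}X_{jj}.
\]
Assumption~\ref{ass} holds with $M=3$ and $\ell=0$, and $\tau_2(\bD(t))\le r\gamma$ on $[0,1]$. For almost every $\bA_0$ and all sufficiently small $h$, the ODELoRA flow started at $h\bG(\bm0)\bA_0^{+}\bA_0$ exists on $[0,1]$ and satisfies $\fro{\bX(1)-\bD(1)}\ge1/4$. The same holds if the rows of $\bA_0$ are the leading right singular vectors of $\bG(\bm0)$.
\end{theorem}

The proof is in Appendix~\ref{appD}. As in the known failures of projected flows~\cite{kv}, unimportant directions occupy the available rank before an important one appears. The error belongs to the flow, so solving the ODE more accurately does not remove it. On the same loss with $r\gamma=e^{-r^{1/9}}$ and $r$ large, Corollary~\ref{cor} with $k=2$ and $\delta=r\gamma$ shows that \IL\ has root mean square error $\mathcal{O}(e^{-r^{1/9}})$.

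\section{Conclusion and Discussions}\label{sec5}
The projection error of LoRA comes from requiring differentiable factor paths. It can be removed exactly, at the noise rate $2\sigma_r\nuc{\bN}$ and at no smaller rate. The resulting dynamics follow full fine-tuning at nearly the rank that any unbiased approximation needs.

Several questions remain. The logarithmic factors are large, and the step size in Theorem~\ref{thm3} is of order $\varepsilon^2$; we do not expect either to be sharp. We have not proved uniqueness in law, which is why the results are stated for every limit process. The solver needs the gradient or its per-sample factors, which is more than the two products used by ordinary LoRA. Finally, the analysis covers full-batch gradients and we report no experiments, so its value for mini-batch training with adaptive optimizers is open.

\appendix

\section{Proof for Theorem~\ref{thm1}}\label{appA}
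\paragraph{Part (a).}
If $\bX$ has rank less than $r$, then $\nu(\bX)=0$. So consider a point $\bX$ of rank $r$. In its singular bases write $\bX=\operatorname{diag}(\bS,\bm0)$ with $\bS$ of size $r$, and split other matrices into blocks accordingly.

The map $\Phi(\bZ)=\bZ-[\bZ]_r$ is smooth on the open set $\{\sigma_r>\sigma_{r+1}\}$ and vanishes on matrices of rank $r$. Its derivative at $\bX$ is $\bH\mapsto\PP\bH\QQ$. If $\bxi_{22}=\bm0$, the Schur complement formula gives a rank-$r$ curve
\[
\bX+s\bxi+s^2\,\PP\bxi\bX^{+}\bxi\QQ+\mathcal{O}(s^3).
\]
Expanding $\Phi$ along it gives $\frac12\Phi''(\bX)[\bxi,\bxi]=-\PP\bxi\bX^{+}\bxi\QQ$. This is the standard curvature formula for the manifold; see~\cite{feppon}.

Apply It\^o's formula to $\Phi(\bX(t))=\bm0$, using countably many smooth cutoffs supported in $\{\sigma_r>\sigma_{r+1}\}$. Both the martingale part and the drift must vanish. Let $\bxi$ be a centered Gaussian matrix with covariance $\bC(t)$, and let $\E$ average over $\bxi$ only. At almost every time when the rank is $r$, we obtain $\bxi_{22}=\bm0$ and
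\begin{equation}\label{curv}
\bN=\E\big[\PP\bxi\bX^{+}\bxi\QQ\big].
\end{equation}
Consequently
\begin{equation}\label{chain}
\nuc{\bN}\le\E\nuc{\bxi_{21}\bS^{-1}\bxi_{12}}
\le\tfrac12\E\big(\fro{\bxi_{21}\bS^{-1/2}}^2+\fro{\bS^{-1/2}\bxi_{12}}^2\big)
\le\frac{\operatorname{tr}\bC(t)}{2\sigma_r}.
\end{equation}

\paragraph{Part (c).}
We have $\bB^\top\ba_i=\bm0$ and $\bA\bb_i=\bm0$. So $\bB^\top\bB$ and $\bA\bA^\top$ have no martingale part, and both receive the It\^o correction $\nuc{\bN}\bw\bw^\top dt$. By \eqref{ode}, their difference is constant. For balanced factors, $\bB\bw=\sqrt{\sigma_r}\,\bu_r$ and $\bA^\top\bw=\sqrt{\sigma_r}\,\bv_r$, where $(\bu_r,\bv_r)$ is a singular pair of $\bX$ for $\sigma_r$. Hence
\begin{equation}\label{prod}
d\bX=(\bG-\bN)\,dt+\bN\,dt+\sum_i\sqrt{\sigma_rn_i}\,(\ba_i\bv_r^\top+\bu_r\bb_i^\top)\,d\beta_i .
\end{equation}
The noise rate is $2\sigma_r\sum_in_i=\nu(\bX)$.

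\paragraph{Part (b).}
If $\sigma_{r-1}>\sigma_r$, equality in the last step of \eqref{chain} forces $\bxi=\ba\bv_r^\top+\bu_r\bb^\top$ with $\ba=\PP\ba$ and $\bb=\QQ\bb$. By \eqref{curv}, $\E\ba\bb^\top=\sigma_r\bN$. Let $\bO=\sum_i\ba_i\bb_i^\top$. Then
\[
2\E\,\ba^\top\bO\bb=2\sigma_r\nuc{\bN}=\E(\|\ba\|^2+\|\bb\|^2).
\]
Since $\|\bO\|\le1$, this forces $\ba=\bO\bb$ and $\bb=\bO^\top\ba$. Thus $\E\ba\ba^\top=\sigma_r\bN\bO^\top$ and $\E\bb\bb^\top=\sigma_r\bO^\top\bN$. These are the covariances in \eqref{prod}.\qed

\section{Proof for Theorem~\ref{thm2}}\label{appB}
Write one step of \eqref{solver} as $\bX_{i+1}=\bX_i+h\bG(\bX_i)+\bxi_i$. We call a quantity indexed by $i$ \emph{predictable} if it is determined before the signs of that step are drawn.

\begin{lemma}\label{step}
For $t_i\le T$ we have $\nuc{\bG(\bX_i)}\le L$ and $\nuc{\bX_i}\le Lt_i$, and the same bounds hold for $\bD(t)$. The increment $\bxi_i$ has conditional mean zero, $\fro{\bxi_i}$ is predictable, and
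\begin{equation}\label{var}
\nuc{\bxi_i}\le2\fro{\bxi_i},\qquad \fro{\bxi_i}^2\le h\,\nu(\bX_i)+7h^2L^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\bH=h\bG(\bX_i)$, and let $\sigma_j$ be the singular values of $\bZ=\bX_i+\bH$. The nonzero singular values of $\bX_{i+1}$ are among $\sigma_1,\dots,\sigma_{r-1}$ and $\sum_{j\ge r}\sigma_j$, so $\nuc{\bX_{i+1}}=\nuc{\bZ}$. The quantity $\nuc{\bG(\bm0)}+M\nuc{\bX_i}$ bounds $\nuc{\bG(\bX_i)}$, and it therefore grows by a factor of at most $1+hM$ per step. This proves the first two bounds. Gr\"onwall's inequality gives them for $\bD$.

Next,
\[
\bxi_i=\sum_{j,l\ge r,\ j\ne l}\omega_j\omega_l\sqrt{\sigma_j\sigma_l}\,\bu_j\bv_l^\top .
\]
This has mean zero, and its Frobenius norm does not depend on the signs. In the bases $(\omega_j\bu_j)$ and $(\omega_j\bv_j)$ it is a positive semidefinite matrix of rank at most one minus its diagonal. It has trace zero and at most one positive eigenvalue. Its nuclear norm is thus twice that eigenvalue, which is at most $2\fro{\bxi_i}$.

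Put $g=\nuc{\bH}\le hL$, $\sigma=\sigma_r(\bX_i)$ and $\tau=\tau_r(\bZ)$. Then $\tau\le g$ and $\sigma_r\le\sigma+g$, so
\[
\fro{\bxi_i}^2\le2\sigma_r\tau+\tau^2\le2\sigma\tau+3g^2 .
\]
If $\sigma\le2g$, this is at most $7g^2$. Otherwise use the block notation of Appendix~\ref{appA} at $\bX_i$. Replacing the block $\bH_{22}$ of $\bZ$ by $\bH_{21}(\bS+\bH_{11})^{-1}\bH_{12}$ gives a matrix of rank $r$. Hence
\[
\tau\le\nuc{\bH_{22}}+\frac{g^2}{\sigma-g}\le h\nuc{\bN(\bX_i)}+\frac{2g^2}{\sigma},
\]
and \eqref{var} follows.
\end{proof}

The iterates lie in the compact set $\{\operatorname{rank}\bX\le r,\ \nuc{\bX}\le LT\}$. The function $\nu$ is continuous on this set, because the projectors are continuous at rank $r$ and $\nu\le2\sigma_r\nuc{\bG}$ everywhere. By Lemma~\ref{step}, $\fro{\bxi_i}^2=\mathcal{O}(h)$. Burkholder's inequality then gives $\E\fro{\bX_i-\bX_j}^4=\mathcal{O}(|t_i-t_j|^2)$ uniformly in $h$. By Kolmogorov's criterion the interpolated paths are tight. So limit processes exist, and they satisfy (a).

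The sequence $\bXi_i=\bX_i-h\sum_{j<i}\bG(\bX_j)$ is a martingale. By \eqref{var},
\[
\fro{\bXi_i}^2-h\sum_{j<i}\nu(\bX_j)-7hL^2t_i
\]
is a supermartingale. Both are uniformly bounded, so these properties pass to the limit when tested against bounded continuous functions of the past. Thus $\bXi(t)=\bX(t)-\int_0^t\bG(\bX)\,ds$ is a martingale and $\fro{\bXi(t)}^2-\int_0^t\nu(\bX)\,ds$ is a supermartingale. If $\langle\bXi\rangle$ denotes the total quadratic variation, then $\langle\bXi\rangle_t-\int_0^t\nu(\bX)\,ds$ is a continuous supermartingale of finite variation, hence nonincreasing. So the covariation has a density with trace at most $\nu$. Theorem~\ref{thm1}(a) gives the reverse inequality, proving (b).

By (a), $\sigma_r(\bX(t))\le Lt/r$. Also $\nuc{\bG(\bX(t))}\le L$, so $\nu(\bX(t))\le2L^2t/r$. It\^o's formula gives
\[
\frac{d}{dt}\E\fro{\bX-\bD}^2\le2\ell\,\E\fro{\bX-\bD}^2+\frac{2L^2t}{r},
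\]
which implies (c). If $\bG$ is affine, then $\E\bX$ solves \eqref{full}, which is (d).\qed

\section{Proof for Theorem~\ref{thm3}}\label{appC}
We first prove two deterministic lemmas. We then bound the accumulated noise, and finally the error.

\subsection{A Potential for the Normal Component}
The first lemma is a nuclear-norm version of Bernstein's inequality for rational functions~\cite[Chapter~7]{be}. Its proof uses the elementary factors of Potapov~\cite{potapov}.

\begin{lemma}\label{bern}
Let $\bZ(z)$ be an $m\times n$ matrix polynomial with real coefficients, and let $\theta>0$. Let $z_j$ be the zeros, with multiplicity, of $p(z)=\det(\theta^2\bI+\bZ(z)^\top\bZ(z))$. At every real $t$,
\[
\big\|(\theta^2\bI+\bZ\bZ^\top)^{-1/2}\,\bZ'\,(\theta^2\bI+\bZ^\top\bZ)^{-1/2}\big\|_*
\le\frac1{2\theta}\sum_j\frac{|\operatorname{Im}z_j|}{|t-z_j|^2}.
\]
\end{lemma}
\begin{proof}
The zeros are nonreal and come in conjugate pairs. Let
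\[
\widehat\bZ=\begin{pmatrix}\bm0&\bZ\\ \bZ^\top&\bm0\end{pmatrix},\qquad
\bK_\pm=\widehat\bZ\pm \mathrm{i}\theta\bI .
\]
Both $\det\bK_\pm$ are nonzero constant multiples of $p$. The Cayley transform $\bU=\bK_+\bK_-^{-1}=\bI+2\mathrm{i}\theta\bK_-^{-1}$ is unitary on the real line, and $\bU'=-2\mathrm{i}\theta\bK_-^{-1}\widehat\bZ'\bK_-^{-1}$. For real $t$, the matrix $\bK_-^{-1}$ is $(\theta^2\bI+\widehat\bZ^2)^{-1/2}$ times a commuting unitary. So $\nuc{\bU'(t)}$ equals $4\theta$ times the left side of the claim.

Suppose that a square matrix polynomial $\bK$ is singular at $z_0$, with $\operatorname{Im}z_0>0$. Choose a unit vector $\bw$ with $\bw^*\bK(z_0)=\bm0$, and multiply $\bK$ on the left by
\[
\bI+\Big(\frac{z-\bar z_0}{z-z_0}-1\Big)\bw\bw^* .
\]
The product is again a polynomial, and one zero of its determinant has moved from $z_0$ to $\bar z_0$. On the real line this factor is unitary, and its derivative has nuclear norm $2\operatorname{Im}z_0/|t-z_0|^2$.

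Repeating this gives products $\bTh_\pm$ of such factors for which the polynomials $\bTh_\pm\bK_\pm$ are invertible on the closed upper half-plane. The product rule gives
\[
\nuc{\bTh_\pm'(t)}\le\sum_j\frac{|\operatorname{Im}z_j|}{|t-z_j|^2}.
\]
The rational function $\bR=(\bTh_+\bK_+)(\bTh_-\bK_-)^{-1}$ is unitary on the real line, so $\bR(z)=(\bR(\bar z)^*)^{-1}$. Neither $\bR$ nor $\bR^{-1}$ has a pole in the closed upper half-plane, and hence $\bR$ has no finite poles. It is a polynomial that is bounded on the real line, so it is a constant unitary matrix. Finally, $\bU=\bTh_+^{-1}\bR\,\bTh_-$ gives $\nuc{\bU'}\le\nuc{\bTh_+'}+\nuc{\bTh_-'}$ on the real line.
\end{proof}

\begin{lemma}\label{pot}
Let $\bY$ be a real matrix polynomial of degree at most $q$, where $q\ge1$. Suppose that its column and row spaces lie in fixed subspaces of dimension at most $k'$. Let $\theta>0$ and put
\[
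d=qk',\qquad K_0=\max\Big\{\theta,\max_{[0,T]}\|\bY\|\Big\},\qquad\Lambda=\log(4q^2K_0/\theta).
\]
There is a function $V(t,\bE)$ on $[0,T]\times\mathbb{R}^{m\times n}$, of class $C^1$ and twice continuously differentiable in $\bE$, such that
\begin{equation}\label{Vb}
|V|\le\pi d,\qquad\|\nabla_{\bE}V\|\le\frac\Lambda\theta,\qquad
|\nabla^2_{\bE}V[\bH,\bH]|\le\frac{2\Lambda}{\theta^2}\fro{\bH}^2 .
\end{equation}
Moreover, whenever $\|\bX-\bY(t)-\bE\|\le\theta$, the projectors of $\bX$ satisfy
\begin{equation}\label{Vt}
\nuc{\PP\bY'(t)\QQ}\le4\theta\Big(\partial_tV(t,\bE)+\frac{2d}T\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $a=Te^{-\Lambda}<T$, and define
\begin{gather*}
f(\bZ)=\log\det(\theta^2\bI+\bZ^\top\bZ),\qquad
\kappa(s)=\frac1\pi\Big(\frac{s}{s^2+a^2}-\frac{s}{s^2+T^2}\Big),\\
V(t,\bE)=\int_{\mathbb R}\kappa(s-t)\,f(\bY(s)+\bE)\,ds .
\end{gather*}
The kernel is odd, with $\kappa=\mathcal{O}(|s|^{-3})$, $\kappa'=\mathcal{O}(|s|^{-4})$ and $\int|\kappa|=\frac2\pi\log(T/a)\le\Lambda$. The function $f(\bY(s)+\bE)$ grows at most logarithmically in $s$.

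The gradient $\nabla f=2\bZ(\theta^2\bI+\bZ^\top\bZ)^{-1}$ has spectral norm at most $1/\theta$. In the notation of the previous proof, $f=\log|\det\bK_-|+\text{const}$, so
\[
|\nabla^2f[\bH,\bH]|=\big|\operatorname{Re}\operatorname{tr}\big(\bK_-^{-1}\widehat\bH\bK_-^{-1}\widehat\bH\big)\big|\le2\fro{\bH}^2/\theta^2 .
\]
Differentiating under the integral gives the regularity of $V$ and the last two bounds in \eqref{Vb}.

Now fix $\bE$ and let $\bZ(z)=\bY(z)+\bE$. In suitable orthonormal bases at most $2k'$ rows of $\bK_-(z)$ depend on $z$. So $p$ has at most $2d$ zeros $z_j$. Put $x_j=\operatorname{Re}z_j$ and $y_j=|\operatorname{Im}z_j|$. On the real line $f(\bZ(s))=\text{const}+\sum_j\log|s-z_j|$. For $b,y>0$ we have
\[
\frac1\pi\int_{\mathbb R}\frac{s}{s^2+b^2}\cdot\frac{s+u}{(s+u)^2+y^2}\,ds=\frac{y+b}{u^2+(y+b)^2},
\]
because $s/(\pi(s^2+b^2))$ has Fourier transform $-\mathrm{i}\operatorname{sgn}(\omega)e^{-b|\omega|}$. This identity gives the $t$-derivative of the contribution of $z_j$ to $V$. That contribution vanishes at $t=x_j$, since $\kappa$ is odd. Therefore
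\begin{equation}\label{arctan}
V(t,\bE)=\sum_j\Big(\arctan\frac{t-x_j}{y_j+a}-\arctan\frac{t-x_j}{y_j+T}\Big).
\end{equation}
Each summand has modulus at most $\pi/2$, so $|V|\le\pi d$.

Markov's inequality for polynomials gives $\|\bY^{(l)}\|\le(2q^2/T)^lK_0$ on $[0,T]$. For $t\in[0,T]$ and complex $z$ with $|z-t|\le a$, Taylor's formula then yields
\[
\|\bY(z)-\bY(t)\|\le K_0\big(e^{\theta/(2K_0)}-1\big)<\theta .
\]
Since $\|\bK_-(t)^{-1}\|\le1/\theta$, the matrix $\bK_-(z)$ is invertible. Thus $|t-z_j|\ge a$ for every $j$, and so $(t-x_j)^2+(y_j+a)^2\le4|t-z_j|^2$. Differentiating \eqref{arctan} gives
\begin{equation}\label{dV}
\partial_tV(t,\bE)\ge\frac14\sum_j\frac{y_j}{|t-z_j|^2}-\frac{2d}T .
\end{equation}

Finally let $\|\bX-\bZ(t)\|\le\theta$. As $\PP\bZ=\PP(\bZ-\bX)$, we have $\|\PP(\theta^2\bI+\bZ\bZ^\top)^{1/2}\|^2\le2\theta^2$. The same bound holds on the row side. Since $\bZ'=\bY'$, Lemma~\ref{bern} gives
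\[
\nuc{\PP\bY'(t)\QQ}\le\theta\sum_j\frac{y_j}{|t-z_j|^2}.
\]
Together with \eqref{dV}, this proves \eqref{Vt}.
\end{proof}

\subsection{The Accumulated Noise}
We treat the iterates first. Put
\[
\eta=\frac{\lambda^2q\sqrt k+\lambda MT}{\sqrt r},\qquad w=1+\ell T .
\]
The theorem is trivial unless $c/(w\eta)\ge\log2$, so we assume this. Then $w\eta\le2c$. Since $\lambda\ge\log2$, taking $c\le1/10$ ensures that $\eta\le1$ and $r\ge4k$, and hence $\lambda\ge\log(8q)>2$. The step size condition and $\varepsilon\le LT$ give
\begin{equation}\label{h}
hL\le\varepsilon/\sqrt r,\qquad hL^2T\le\eta\varepsilon^2,\qquad hLMT\le\eta\varepsilon .
\end{equation}

We use the following standard consequence of Hoeffding's lemma and Ville's maximal inequality. Let $\zeta_j$ be martingale differences with predictable bounds $|\zeta_j|\le c_j$, and let $s,x>0$. With probability at least $1-e^{-x}$,
\begin{equation}\label{ville}
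\sum_{j<i}\zeta_j\le\frac s2\sum_{j<i}c_j^2+\frac xs\qquad\text{for all }i .
\end{equation}

\begin{lemma}\label{budget}
Fix $\bar\varepsilon\ge\varepsilon$. With probability at least $1-e^{-1/\eta}$, the following holds for every $i\le T/h$. If $\fro{\bX_j-\bD(t_j)}\le\bar\varepsilon$ for all $j<i$, then
\[
S_i:=\sum_{j<i}\fro{\bxi_j}^2\le C_0\,\eta\,\bar\varepsilon^{\,2},
\]
where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
\emph{Step 1: a low-rank polynomial.} We may assume $\bPi(0)=\bm0$, so that $\nuc{\bD-\bPi}\le\sqrt k\varepsilon$ on $[0,T]$. Let $\bY$ be the polynomial of degree at most $q$ that interpolates $[\bD(t)]_k$ at the $q+1$ Chebyshev points of $[0,T]$. Its column and row spaces lie in fixed subspaces of dimension at most $k'=k(q+1)$. Thus $d=qk'\le2kq^2$.

At the nodes, $\nuc{\bY-\bPi}\le2\sqrt k\varepsilon$. The Lebesgue constant of the nodes is at most $1+\log(q+1)\le\min\{\lambda,2q\}$~\cite[Theorem~15.2]{trefethen}. Bernstein's inequality states that $|P'(t)|\le q\max_{[0,T]}|P|/\sqrt{t(T-t)}$ for polynomials $P$ of degree at most $q$, and it holds for matrix norms by duality. It follows that
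\begin{equation}\label{Y}
\int_0^T\nuc{\bD'-\bY'}\,dt\le(1+2\pi q\lambda)\sqrt k\varepsilon\le8q\lambda\sqrt k\varepsilon,
\qquad\max_{[0,T]}\|\bY\|\le6q\sqrt k\,LT .
\end{equation}

\emph{Step 2: the scale.} Suppose that $\fro{\bX_j-\bD(t_j)}\le\bar\varepsilon$. Weyl's inequality, hypothesis (i) and $r\ge4k$ give
\[
\sigma_r(\bX_j)\le\sigma_{\lceil r/2\rceil}(\bD(t_j))+\sigma_{\lceil r/2\rceil}(\bX_j-\bD(t_j))
\le\frac{4\sqrt k\varepsilon}r+\frac{\sqrt2\,\bar\varepsilon}{\sqrt r}\le\bar\sigma:=\frac{4\bar\varepsilon}{\sqrt r}.
\]
Put $b=3\lambda$ and $\theta=32b\bar\sigma$, and let $V$ be the function of Lemma~\ref{pot} for $\bY$ and $\theta$. We have $\theta\ge\varepsilon/\sqrt r\ge hL$. By \eqref{Y}, $\Lambda\le\log(12q^3rLT/\varepsilon)\le b$.

\emph{Step 3: the potential along the iterates.} For $t\in[t_j,t_{j+1})$ define
\[
\bE(t)=\bX_j+(t-t_j)\bG(\bX_j)-\bY(t),\qquad\bm\rho(t)=\bE'(t)=\bG(\bX_j)-\bY'(t),
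\]
and let $\bE(T)=\bX_{T/h}-\bY(T)$. At time $t_{j+1}$ the path $\bE$ jumps by $\bxi_j$. The matrix $\bH_j=\nabla_{\bE}V(t_{j+1},\bE(t_{j+1}-))$ is predictable. Apply the chain rule between jumps and Taylor's formula at the jumps. By \eqref{Vb},
\[
2\pi d\ge\int_0^{t_i}\partial_tV(t,\bE(t))\,dt-\frac b\theta R_i+\sum_{j<i}\langle\bH_j,\bxi_j\rangle-\frac b{\theta^2}S_i,
\qquad R_i=\int_0^{t_i}\nuc{\bm\rho}\,dt .
\]
By \eqref{var} and \eqref{Vb}, $|\langle\bH_j,\bxi_j\rangle|\le2b\fro{\bxi_j}/\theta$. Apply \eqref{ville} to $-\langle\bH_j,\bxi_j\rangle$ with $s=1/(2b)$ and $x=1/\eta$. With probability at least $1-e^{-1/\eta}$, for all $i$,
\begin{equation}\label{intV}
\int_0^{t_i}\partial_tV(t,\bE(t))\,dt\le2\pi d+\frac{2b}\eta+\frac b\theta R_i+\frac{2b}{\theta^2}S_i .
\end{equation}

\emph{Step 4: absorbing the noise.} Work on this event, and let $i$ be as in the statement. For $t\in[t_j,t_{j+1})$ we have $\|\bX_j-\bY(t)-\bE(t)\|\le hL\le\theta$. So \eqref{Vt} gives
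\[
\nuc{\bN(\bX_j)}\le4\theta\Big(\partial_tV(t,\bE(t))+\frac{2d}T\Big)+\nuc{\bm\rho(t)} .
\]
Integrating and using \eqref{intV},
\[
h\sum_{j<i}\nuc{\bN(\bX_j)}\le34\theta d+\frac{8b\theta}\eta+5bR_i+\frac{8b}\theta S_i .
\]
On the other hand, \eqref{var} and Step~2 give
\[
S_i\le2\bar\sigma h\sum_{j<i}\nuc{\bN(\bX_j)}+7hL^2T .
\]
By the choice of $\theta$, we have $2\bar\sigma\cdot8b/\theta=1/2$. Therefore
\begin{equation}\label{S}
S_i\le4\bar\sigma\Big(34\theta d+\frac{8b\theta}\eta+5bR_i\Big)+14hL^2T .
\end{equation}
For $j<i$ and $t\in[t_j,t_{j+1})$, we have $\nuc{\bG(\bX_j)-\bD'(t)}\le M(\bar\varepsilon+hL)\le2M\bar\varepsilon$. With \eqref{Y}, this gives $R_i\le(8q\lambda\sqrt k+2MT)\bar\varepsilon$. Up to absolute constants, the four terms of \eqref{S} are therefore at most $\bar\varepsilon^{\,2}$ times
\[
\frac{\lambda kq^2}r\le\eta^2,\qquad\frac{\lambda^2}{\eta r}\le\eta,\qquad
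\frac{\lambda^2q\sqrt k+\lambda MT}{\sqrt r}=\eta,\qquad\frac{hL^2T}{\varepsilon^2}\le\eta .\qedhere
\]
\end{proof}

\subsection{The Tracking Error}
Let $e_j=e^{-\ell t_j}\fro{\bX_j-\bD(t_j)}$. Let $\iota$ be the first index with $e_\iota>\varepsilon$, or $T/h$ if there is none. It suffices to prove that $e_\iota\le\varepsilon$ with the stated probability.

Apply Lemma~\ref{budget} with $\bar\varepsilon=\varepsilon e^{l}$ for $l=1,\dots,\lfloor w\rfloor$. Group the steps $j<\iota$ by the value of $l$ for which $l-1\le\ell t_{j+1}<l$. Up to any step of group $l$, all errors are at most $\varepsilon e^l$. So, with probability at least $1-we^{-1/\eta}$,
\begin{equation}\label{St}
\widetilde S:=\sum_{j<\iota}e^{-2\ell t_{j+1}}\fro{\bxi_j}^2\le e^2C_0\,w\eta\,\varepsilon^2 .
\end{equation}

Let $\bZ(t)=\bX_j+(t-t_j)\bG(\bX_j)$ on $[t_j,t_{j+1}]$. Then $\fro{\bZ'-\bG(\bZ)}\le MLh$. By Assumption~\ref{ass} and Gr\"onwall's inequality, the predictable matrix $\bar\bE_j=\bZ(t_{j+1})-\bD(t_{j+1})$ satisfies
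\[
e^{-\ell t_{j+1}}\fro{\bar\bE_j}\le e_j+MLh^2 .
\]
For $j<\iota$ this is at most $2\varepsilon$, by \eqref{h}. Define $\zeta_j=2e^{-2\ell t_{j+1}}\langle\bar\bE_j,\bxi_j\rangle$ for $j<\iota$, and $\zeta_j=0$ otherwise. Since $\bX_{j+1}-\bD(t_{j+1})=\bar\bE_j+\bxi_j$, for $j<\iota$ we have
\[
e_{j+1}^2\le e_j^2+3\varepsilon MLh^2+\zeta_j+e^{-2\ell t_{j+1}}\fro{\bxi_j}^2,
\qquad|\zeta_j|\le4\varepsilon e^{-\ell t_{j+1}}\fro{\bxi_j}.
\]
Apply \eqref{ville} with $x=c/(w\eta)$ and $s=4x/\varepsilon^2$. With probability at least $1-e^{-x}$, we get $\sum_j\zeta_j\le32x\widetilde S+\varepsilon^2/4$. Summing over $j<\iota$, and using \eqref{h}, \eqref{St} and $w\eta\le2c$, gives
\[
e_\iota^2\le\Big(3\eta+\frac14+e^2C_0(w\eta+32c)\Big)\varepsilon^2
\le\Big(\frac14+6c+34e^2C_0c\Big)\varepsilon^2\le\varepsilon^2
\]
for a small absolute constant $c$. Since $x\ge\log2>1/2$, we have $w\le e^{2x(w-1)}$. Also $1/\eta=xw/c\ge2xw$. The total failure probability is therefore at most $we^{-1/\eta}+e^{-x}\le2e^{-x}$. This proves the theorem for the iterates.

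On the same event, the interpolated path is within $\varepsilon e^{\ell t}+\mathcal{O}(h)$ of $\bD(t)$ for all $t$. For each $\delta'>0$, the set of continuous paths whose error exceeds $\varepsilon e^{\ell t}+\delta'$ at some time is open. By the portmanteau theorem, it has probability at most $2e^{-x}$ under every limit law. Letting $\delta'\to0$ completes the proof.\qed

\section{Proof for Theorem~\ref{thm4}}\label{appD}
With $s=X_{11}-X_{22}$, we have $\bG(\bX)=\operatorname{diag}(1-s,s,\gamma,\dots,\gamma,0,\dots)$, where $\gamma$ appears $r-1$ times. The loss is convex and Assumption~\ref{ass} holds with $M=3$. The solution of \eqref{full} is diagonal, with
\[
D_{11}(t)=\frac t2+\frac{1-e^{-2t}}4,\qquad D_{22}(t)=\frac t2-\frac{1-e^{-2t}}4,\qquad D_{jj}(t)=\gamma t\quad(3\le j\le r+1).
\]
Thus $\tau_2(\bD(t))\le r\gamma$ and $D_{22}(1)=(1+e^{-2})/4$. It suffices to show that the ODELoRA flow exists on $[0,1]$ and has $X_{22}(1)=\mathcal{O}(h)$.

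Let $\mI=\{1,3,\dots,r+1\}$, $\bm Q_0=\bA_0^{+}\bA_0$ and $\bm\Gamma=\operatorname{diag}(1,\gamma,\dots,\gamma)\in\mathbb{R}^{r\times r}$. For almost every $\bA_0$, and for the spectral choice, $(\bm Q_0)_{\mI\mI}\succeq\mu\bI$ for some $\mu>0$. Below, constants may depend on $r$, $\gamma$ and $\mu$, but not on $h$. Consider the largest interval $[0,t_*]\subseteq[0,1]$ on which the solution exists and
\begin{equation}\label{boot}
|s|\le\frac23,\qquad\sigma_{\min}(\bX_{\mI\mI})\ge\frac\gamma2\Big(\mu h+\frac t3\Big).
\end{equation}
For small $h$, both inequalities are strict at $t=0$. On this interval $\fro{\bX}=\mathcal{O}(h+t)$. Hence $|s|/\sigma_r(\bX)\le C_1$ for some constant $C_1$.

From $\bX'=\bG-\PP\bG\QQ$ we get
\[
(\bX\bX^\top)'=\bG\bX^\top+\bX\bG^\top,\qquad(\bX^\top\bX)'=\bG^\top\bX+\bX^\top\bG .
\]
In particular, the rows of $\bX$ beyond $r+1$ remain zero. Let $\alpha$ and $\beta$ be the norms of the second row and the second column. Then $(\alpha^2)'=(\beta^2)'=2sX_{22}$. The identity $\bX=\bX\bX^{+}\bX$ gives $|X_{22}|\le\alpha\beta/\sigma_r(\bX)$. So $|\alpha'|\le C_1\beta$ and $|\beta'|\le C_1\alpha$ almost everywhere. Since $\alpha(0)=0$ and $\beta(0)\le h$, it follows that
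\[
|X_{22}|\le\alpha=\mathcal{O}(ht).
\]

The column space of $\bX$ is a hyperplane of $\mathbb{R}^{r+1}$. Let $\bw$ be its unit normal there. From $\bw^\top\bX=\bm0$ and \eqref{boot},
\[
\|\bw_{\mI}\|\le\alpha/\sigma_{\min}(\bX_{\mI\mI})=\mathcal{O}(h).
\]
Therefore the rows of $\bN$ indexed by $\mI$ are $\mathcal{O}(h)$. This gives $X_{11}'=1-X_{11}+\mathcal{O}(h)$, and hence $s=1-e^{-t}+\mathcal{O}(h)$. As $1-e^{-1}<2/3$, the first inequality of \eqref{boot} is strict for small $h$. Moreover,
\[
\bX_{\mI\mI}(t)=\bm\Gamma\Big(h(\bm Q_0)_{\mI\mI}+\operatorname{diag}\Big(\int_0^t(1-s),\,t,\dots,t\Big)\Big)+\mathcal{O}(ht).
\]
The symmetric matrix multiplying $\bm\Gamma$ is at least $(\mu h+t/3)\bI$. Its product with $\bm\Gamma$ thus has smallest singular value at least $\gamma(\mu h+t/3)$, so the second inequality of \eqref{boot} is also strict for small $h$. The solution is bounded and its rank cannot drop while \eqref{boot} holds. Hence $t_*=1$ and $X_{22}(1)=\mathcal{O}(h)$.\qed

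\end{document}
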